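\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\lo}{\underline f}
\newcommand{\up}{\overline f}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{First-Hit Identification by a Single Least-Field Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many scenes must be examined to decide whether a depth can be the first
hit along a target ray? For Lipschitz inverse-depth fields with interval
samples, one is enough. Hasani Balyani, Movahhedrad, and Mousavi Davoudi
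recently determined the set of attainable first hits, its endpoints, and a
witness for each of its points. We give a simpler proof of their full
theorem. Admissibility and visibility together form a system of pointwise
lower and upper bounds. The lower bounds always have a least Lipschitz
solution, so the system is solvable exactly when that solution obeys the
upper bounds. This one test gives necessity, sufficiency, and the witness
together. It needs no pairwise feasibility criterion and no extremal
property of the upper envelope, and it rests on a single intermediate value
argument. The same test shows that depths on several rays are jointly
attainable whenever every two are. We also shorten the proof of the sharp
sampling and noise bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Finitely many depth samples leave a surface undetermined, and a second
camera sees only the nearest point of that surface on each of its rays.
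Hasani Balyani et al.~\cite[Theorem~1]{source} found exactly which nearest
points are possible under a slope bound $L$. Let $x(q)$ be the source-image
position of the ray point with inverse depth $q$. If $\lo,\up$ are the
Lipschitz envelopes of the data and $q_-$ is the first hit of $\lo$, the
attainable first hits are
\[
\Qcal=\{q\in[q_-,q_{\max}]:q\leq\up(x(q))\}.
\]
Their proof first establishes that both envelopes are extremal admissible
fields. It then proves two inclusions, the second by proposing a witness
and verifying its properties.

Our proof starts by weakening the intersection equation $f(x(q))=q$ to
$f(x(q))\geq q$. Nothing is lost once the ray is required to be clear in
front of $q$. Apart from the slope bound, every requirement on $f$ is now a
lower or an upper bound on its values. For \emph{every} candidate $q$,
attainable or not, the lower bounds have a least solution: the maximum of
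$\lo$ and one cone. It remains to test these two terms against the upper
bounds. Four of the six checks are automatic, and the other two are the two
conditions in the formula (Table~\ref{tab:test}).

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & At most $q_{\max}$ & At most the upper samples & Ray clear in front of $q$\\
\midrule
Envelope $\lo$ & always & always & iff $q\geq q_-$\\
Cone at $q$ & always & iff $q\leq\up(x(q))$ & always\\
\bottomrule
\end{tabular}
\caption{\textbf{The least-field test.} For consistent data, $q$ is an
attainable first hit exactly when all six checks pass.}
\label{tab:test}
\end{table}

The complete argument is Lemma~\ref{lem:hit} and the proof that follows it.
Sections~\ref{sec:joint} and~\ref{sec:grid} treat two companion results and
are not needed for the main theorem. Theorems~\ref{thm:main},
\ref{thm:joint}, and~\ref{thm:grid} carry the numbers of their counterparts
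in~\cite{source}.

\section{Related Work}
\paragraph{First-hit identification.}
The model, the main theorem, and the witness formula are due to Hasani
Balyani et al.~\cite{source}, whose proof is the only earlier one we know.
The closest precedent for our argument is their several-ray criterion
\cite[Theorem~3]{source}. It appends exact observations, checks their
consistency, and renders the resulting lower envelope. Its justification
uses their envelope lemma and a sign argument from their single-ray proof.
With inequalities in place of exact observations, the least field exists
unconditionally, and the test proves the single-ray theorem itself. Liu et
al.~\cite{idset} define a related set of depths from observed surfaces and
free space, without a slope bound, and prove that it contains the first hit
of every consistent scene.

\paragraph{Extremal solutions.}
Extremal Lipschitz functions built from cones go back to
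McShane~\cite{mcshane}. Malherbe and Vayatis~\cite[Lemma~8]{lipo} use a
truncated envelope to find all possible maximizers of a sampled Lipschitz
function. Deciding a constraint system by testing one extremal assignment
is standard for Horn clauses and max-closed constraints~\cite{jeavons}. We
borrow that principle.

\paragraph{Greatest fixed points.}
The formula $\sup\{t:\varphi(t)\geq t\}$ for a greatest fixed point is
Tarski's for monotone maps~\cite{tarski}. Milgrom and
Roberts~\cite{milgrom} use it for a class of interval maps that includes
the continuous ones. Lemma~\ref{lem:hit} is this known fact. We include its
proof, and no result cited in this section is assumed below.

\section{Scene and Ray Model}
\label{sec:model}
We keep the hypotheses of~\cite{source}. The data are a compact image domain
$D\subset\R^d$, a range $J=[q_{\min},q_{\max}]\subset(0,\infty)$, a slope
bound $L\geq0$, and finitely many points $x_i\in D$ with intervals
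$[\ell_i,u_i]\subseteq J$. The admissible inverse-depth fields form the class
\[
\Fcal=\{f:D\to J:\ \Lip(f)\leq L,\quad
\ell_i\leq f(x_i)\leq u_i\text{ for all }i\}.
\]

\paragraph{Envelopes.}
For $y\in D$ put
\begin{align*}
\lo(y)&=\max\{q_{\min},\ \max_i(\ell_i-L\norm{y-x_i})\},\\
\up(y)&=\min\{q_{\max},\ \min_i(u_i+L\norm{y-x_i})\}.
\end{align*}
Finite maxima and minima of $L$-Lipschitz functions are $L$-Lipschitz, so
both envelopes are. They take values in $J$ because $\ell_i,u_i\in J$.

\paragraph{The target ray.}
In source coordinates the ray is $c+zv$, where $z$ is target depth, $v_z>0$,
and $c_z<1/q_{\max}$. Its point with source inverse depth $q\in J$ has
target depth and source-image position
\[
z(q)=\frac{1/q-c_z}{v_z},\qquad
x(q)=q\,(c_{xy}+z(q)v_{xy})=e+aq,
\]
where $e=v_{xy}/v_z$ and $a=c_{xy}-c_ze$. Passing to pixel coordinates
keeps $x$ affine. We assume $x(J)\subseteq D$. This point lies on the
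surface of $f$ exactly when $f(x(q))=q$; we then call $q$ a \emph{root} of
$f$. Since $z$ is positive and strictly decreasing on $J$, the first hit is
the greatest root, written $q_f$. Lemma~\ref{lem:hit} shows that it exists
for every continuous $f:D\to J$. We write
\[
\Qcal=\{q_f:f\in\Fcal\},\qquad q_-=q_{\lo},\qquad q_+=q_{\up}.
\]

\section{Exact Identification by One Test}
\label{sec:main}

\begin{theorem}[Identified set, witnesses, and endpoints \cite{source}]
\label{thm:main}
If $\Fcal\neq\varnothing$, then
\begin{equation}
\Qcal=\{q\in[q_-,q_{\max}]:q\leq\up(x(q))\}.
\label{eq:set}
\end{equation}
For each $q\in\Qcal$, the field
\[
f^{(q)}(y)=\max\{\lo(y),\ q-L\norm{y-x(q)}\}
\]
belongs to $\Fcal$ and has first hit $q$. Moreover $\min\Qcal=q_-$ and
$\max\Qcal=q_+$, so the smallest interval containing $z(\Qcal)$ is
$[z(q_+),z(q_-)]$.
\end{theorem}

\begin{lemma}[One-sided form of the first hit]
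\label{lem:hit}
Every continuous $f:D\to J$ has a greatest root, and
$q_f=\max\{t\in J:f(x(t))\geq t\}$.
\end{lemma}
\begin{proof}
The set is compact and contains $q_{\min}$, so it has a maximum $r$. It
contains every root, so no root exceeds $r$. Since $f(x(r))\geq r$ and
$f(x(q_{\max}))\leq q_{\max}$, the intermediate value theorem gives a root
in $[r,q_{\max}]$, which must be $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix any $q\in J$ and put $C(y)=q-L\norm{y-x(q)}$. By Lemma~\ref{lem:hit},
an $L$-Lipschitz function $f:D\to\R$ is admissible with first hit $q$
exactly when
\begin{alignat}{3}
f&\geq q_{\min},\qquad & f(x_i)&\geq\ell_i\ \ \forall i,\qquad &
f(x(q))&\geq q,\tag{L}\label{eq:L}\\
f&\leq q_{\max},\qquad & f(x_i)&\leq u_i\ \ \forall i,\qquad &
f(x(t))&<t\ \ \forall t\in(q,q_{\max}].\tag{U}\label{eq:U}
\end{alignat}
For $L$-Lipschitz $f$, a bound $f(p)\geq s$ is equivalent to
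$f\geq s-L\norm{\,\cdot-p}$ on $D$. Hence \eqref{eq:L} says precisely that
$f\geq\max\{\lo,C\}=f^{(q)}$. This maximum is itself $L$-Lipschitz, and
lowering a function preserves \eqref{eq:U}. Therefore
\[
q\in\Qcal
\iff f^{(q)}\text{ satisfies \eqref{eq:U}}
\iff \lo\text{ and }C\text{ both satisfy \eqref{eq:U}},
\]
and in that case $f^{(q)}$ is admissible with first hit $q$. We test the
two terms.
\begin{itemize}
\item The envelope $\lo$ lies below any member of the nonempty class
$\Fcal$, so it meets the first two conditions of \eqref{eq:U}; in
particular $\lo\in\Fcal$. By Lemma~\ref{lem:hit}, the third condition says
$q_-\leq q$.
\item The cone has $C\leq q$, so it meets the first and third conditions.
The second says $q\leq u_i+L\norm{x(q)-x_i}$ for all $i$, that is,
$q\leq\up(x(q))$.
\end{itemize}
This proves \eqref{eq:set}. Since $\lo\in\Fcal$, we have $q_-\in\Qcal$, and
it is the minimum. Thus $\Qcal$ is a nonempty upper part of
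$\{t\in J:\up(x(t))\geq t\}$ and has the same maximum, which is $q_+$ by
Lemma~\ref{lem:hit}. The depth hull follows because $z$ is decreasing.
\end{proof}

\paragraph{What the test removes.}
The proof in \cite[Appendices~A and~B]{source} is already elementary, but
three of its components are no longer needed.
\begin{enumerate}
\item \emph{The two-envelope lemma.} Their Lemma~A.1 proves a pairwise
feasibility criterion, the admissibility of both envelopes, and
$\lo\leq f\leq\up$. The witness is then placed between the envelopes using
the slope bound of $\up$. We use no pairwise criterion and never compare a
field with $\up$. The upper envelope only abbreviates the inequalities
$C(x_i)\leq u_i$.
\item \emph{The two inclusions and the witness verification.} One
equivalence gives both directions. The witness is the solution of
\eqref{eq:L}, so it need not be guessed, and we never have to check that it
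equals $q$ at $x(q)$. We also learn that it is the pointwise least
admissible field with first hit $q$.
\item \emph{The repeated crossing arguments.} Their Lemma~B.1 and
Theorem~B.2 argue by continuity four times: for existence of a root, for the
sign of $\lo(x(t))-t$ beyond $q_-$, for $q_f\geq q_-$, and for
$\max\Qcal=q_+$. Here the existence argument is the only one.
\end{enumerate}

\subsection{Several Rays Are Decided in Pairs}
\label{sec:joint}
Take $m\geq1$ rays as in Section~\ref{sec:model}, with trajectories
$\xi_j(t)=e_j+a_jt$ and proposed first hits $\widetilde q_j\in J$. Put
\[
C_j(y)=\widetilde q_j-L\norm{y-\xi_j(\widetilde q_j)},\qquad
f^*=\max\{\lo,C_1,\ldots,C_m\}.
\]

\begin{theorem}[Joint first hits]
\label{thm:joint}
The following are equivalent.
\begin{enumerate}
\item[(a)] Some member of $\Fcal$ has all $m$ proposed first hits.
\item[(b)] The field $f^*$ belongs to $\Fcal$ and has all $m$ proposed
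first hits.
\item[(c)] For all $j,k$, possibly equal, some member of $\Fcal$ has the
proposed first hits on rays $j$ and $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (b) implies (a) and (a) implies (c). Assume (c). The field for the
pair $(j,k)$ lies above $\lo$ and $C_j$, by \eqref{eq:L} for ray $j$, and
satisfies \eqref{eq:U} for ray $k$. So $\lo$ and every $C_j$ satisfy
\eqref{eq:U} for every ray, and so does their maximum $f^*$. As $f^*$ is
$L$-Lipschitz and satisfies \eqref{eq:L} for every ray, (b) follows.
\end{proof}

The field $f^*$ is the augmented lower envelope of~\cite{source}, so the
equivalence of (a) and (b) is their joint criterion. Condition (c) is not
stated there. It says that any impossible depth map is already impossible
on at most two of its rays.

\section{Sampling and Noise from One Inequality}
\label{sec:grid}
On a rectified scanline, $x(q)=e-bq$ with $b>0$. Put $\kappa=bL$. Let $D$ be
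an interval sampled at spacing $h$, endpoints included, and let each sample
interval have length at most $2\eps$. Assume $\Fcal\neq\varnothing$. For the
upper bounds below, $x(J)\subseteq D$ may be weakened to the assumption that
every admissible field meets the ray over $D$.

\begin{theorem}[Sharp diameter \cite{source}]
\label{thm:grid}
If $\kappa<1$, then
\[
\diam\Qcal\leq W:=\max\Bigl\{Lh+2\eps,\ \frac{2\eps}{1-\kappa}\Bigr\},
\]
with equality for suitable data, ray, domain, and range. If $\kappa=1$ and
$\eps=0$, any two attainable first hits differ by less than $Lh$, and no
smaller constant is valid.
\end{theorem}
\begin{proof}[Proof of the upper bound for $\kappa<1$]
Let $f,g\in\Fcal$ have first hits $q\geq q'$. Put $w=q-q'$, $p=x(q)$,
$p'=x(q')$, and $\mu=(p+p')/2$. Since $p'-p=bw$, every real $s$ satisfies
\begin{equation}
|s-p|+|s-p'|=\max\{bw,\ 2|s-\mu|\}.
\label{eq:distance}
\end{equation}
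At a sample point $s$ nearest to $\mu$ we have $2|s-\mu|\leq h$, so
\[
2\eps\geq f(s)-g(s)\geq w-L\bigl(|s-p|+|s-p'|\bigr)
\geq\min\{(1-\kappa)w,\ w-Lh\}.
\]
This is the inequality $w\leq W$.
\end{proof}

Appendix~\ref{app:sharp} proves the remaining assertions. Identity
\eqref{eq:distance} replaces the two cases of~\cite{source}, which depend on
whether a sample separates the roots. It also yields one extremal pair that
covers both branches and, in the limit, the critical slope. The original
proof uses three constructions for these.

\section{Limitations and Conclusions}
\paragraph{Limitations.}
Apart from the minimality of the witness and the pairwise condition in
Theorem~\ref{thm:joint}, the results are those of~\cite{source}; our
contribution is the proofs. The assumptions of known pose, a valid slope
bound, valid sample intervals, and a single surface are unchanged. We do
not revisit the component count, the solver, the nonconvergence examples,
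or the experiments of that paper.

\paragraph{Conclusions.}
A first hit is described by one lower bound at the hit and strict upper
bounds in front of it. These have the same form as the sample constraints,
so one least field decides them all. Its two terms give the two conditions
that define the identified set, and the field itself is the witness.

\section*{LLM Usage Statement}
An AI model wrote this paper, including its proofs. No claim relies on
numerical computation.

\appendix
\section{Sharpness and the critical slope}
\label{app:sharp}
We complete the proof of Theorem~\ref{thm:grid}.

\paragraph{One pair for both branches.}
Let $\kappa<1$, and assume $W>0$, since otherwise equality is automatic.
Choose $q'>0$, put $q=q'+W$, and take any positive range
$J\supseteq[q',q+2\eps]$. Choose $e$ so that $p=x(q)$ and $p'=x(q')$ have
midpoint $\mu=h/2$. Let $D\supseteq x(J)$ be an interval with endpoints in
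$h\mathbb Z$, sampled on $D\cap h\mathbb Z$. Define
\[
g(y)=\min\{q,\ q'+L|y-p'|\},\qquad
f(y)=\max\{g(y),\ q-L|y-p|\}.
\]
Both fields are $L$-Lipschitz with values in $[q',q]$, and
\[
f(p)=q,\qquad g(p')=q',\qquad
f(y)-g(y)=\max\{0,\ W-L|y-p|-L|y-p'|\}.
\]
Every sample point $s$ has $2|s-\mu|\geq h$, so \eqref{eq:distance} gives
\[
0\leq f(s)-g(s)\leq\min\{(1-\kappa)W,\ W-Lh\}=2\eps.
\]
Thus both fields are admissible for the intervals
$[g(s),g(s)+2\eps]\subseteq J$. Two roots $t,t'$ of one $L$-Lipschitz field
satisfy $|t-t'|\leq\kappa|t-t'|$ and hence coincide. So $q_f=q$, $q_g=q'$,
and $\diam\Qcal=W$.

\paragraph{Exact samples at the critical slope.}
Let $\kappa=1$ and $\eps=0$. For the upper bound we follow the monotonicity
argument of~\cite{source}. Let $f,g\in\Fcal$ have first hits $q>q'$, and put
$p=x(q)<p'=x(q')$. The maps $y\mapsto y+bf(y)$ and $y\mapsto y+bg(y)$ are
nondecreasing and agree at the samples. A sample point $s\in[p,p')$ would
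give
\[
e=p+bf(p)\leq s+bf(s)=s+bg(s)\leq p'+bg(p')=e.
\]
Then $g(s)=(e-s)/b$ would be a root of $g$ greater than $q'$, which is
impossible. Hence $[p,p')$ contains no sample point, so $b(q-q')<h$, that
is, $q-q'<Lh$.

Finally, for any $0<L'<L$, build the pair above with slope bound $L'$ and
$\eps=0$. It is also admissible for the bound $L$, and its first hits differ
by $L'h$. Letting $L'\uparrow L$ shows that $Lh$ cannot be lowered.\qed

\end{document}
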